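# A Short Proof of the Multiplier Rule in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini characterized the existence of multipliers for finite dimensional vector problems with Hadamard directionally differentiable data, solid ordering cones and an arbitrary set constraint. A short self-contained proof of his theorem is given here. It rests on one lemma, proved by minimizing a norm over a polytope. The same lemma yields his maximum principle, under his condition on the cone of directions, when the data are Fréchet differentiable at the optimal point and the equality constraint has, near that point, a Jacobian which is continuous at the point. No separation, Lyusternik, implicit function or fixed point theorem is invoked. An example shows that Gâteaux differentiability alone does not suffice for the maximum principle.

**Keywords** Vector Optimization, Multiplier Rule, Image Space, Maximum Principle.

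**AMS Math. Subj. Class.** 90C29, 90C46, 90C30

**JEL Class.** C61

## 1 Introduction

The purpose of this note is to simplify the proof of the main theorem of Cambini [6, Theorems 4.1–4.3]. That theorem concerns a vector problem with inequality, equality and set constraints, whose data are Hadamard directionally differentiable. It describes, in the image space [11], exactly when multipliers exist for a given cone $U$ of directions. At a local efficient point this happens if and only if $U$ is "$U$-regular". For smoother data, [6] deduces a maximum principle which extends the scalar ones of [1, 12, 13].

The proofs in [6] rely on the separation of convex sets and, for the maximum principle, on Lyusternik's theorem. Other proofs of multiplier rules use Brouwer's theorem, through an implicit function theorem [2, 10]. Elementary proofs are known for scalar problems [4], notably by penalization [5, 8, 9, 14], but they do not treat the setting of [6].

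Here a single least norm argument does the work of both the separation theorem and Lyusternik's theorem. It uses only compactness and the sign of a derivative at a minimum. Its ingredients are classical. Taking a normalized residual as an approximate multiplier goes back to the nearest point proof of separation and to [14, 15]. The reduction to finitely many directions is used in [7, 13].

Section 2 fixes the notation and Section 3 gives the necessary condition in the image space. Section 4 proves the lemma and the main theorem. Section 5 derives the maximum principle and compares the proof with earlier ones.

## 2 Statement of the problem

Consider the problem

$$P:\qquad C\text{-}\max f(x)\quad\text{subject to}\quad g(x)\in V,\quad h(x)=0,\quad x\in X .$$

The functions $f,g,h$ map an open set $A\subseteq\mathbb R^n$ into $\mathbb R^s,\mathbb R^m,\mathbb R^p$ respectively, and $X\subseteq A$ is arbitrary. The cones $C$ and $V$ are closed and convex, with nonempty interior. Moreover $C\ne\mathbb R^s$, as is the case when $C$ is pointed. The absence of equality constraints is covered by the convention $\mathbb R^0=\{0\}$.

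Let $S=h^{-1}(0)$ and, as in [6], fix $x_0\in X\cap S$ with $g(x_0)=0$. This point is *locally efficient* if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in C\setminus\{0\}$. Put

$$G=(f,g),\quad F=(G,h),\quad r=s+m+p,\quad Q=C\times V,\quad \Omega=\operatorname{Int}(Q)\times\{0\}\subset\mathbb R^r .$$

Then $0\notin\Omega$ and $\Omega+(Q\times\{0\})=\Omega$. The positive polar of $Q$ is $Q^+=C^+\times V^+$.

A *cone* is any set closed under multiplication by positive numbers, and $\operatorname{Co}$ denotes the convex hull. The *tangent cone* $T(Y,y_0)$ consists of the limits of sequences $w_k$ such that $y_0+t_kw_k\in Y$ for some $t_k\downarrow0$.

**$(H_N)$ Directional differentiability.** For every $v\in\mathbb R^n$ the following limit exists in $\mathbb R^r$:

$$F'(v)=(G'(v),h'(v))=\lim_{t\downarrow0,\ w\to v}\frac{F(x_0+tw)-F(x_0)}{t}.$$

The map $F'$ is positively homogeneous, with $F'(0)=0$. It is also continuous: given $v_k\to v$, choose $t_k\in(0,1/k)$ so that the quotient at $(t_k,v_k)$ is within $1/k$ of $F'(v_k)$.

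## 3 The optimality condition in the Image Space

Under $(H_N)$ define, for any cone $U\subseteq\mathbb R^n$,

$$K_U=F'(U\setminus\{0\}),\qquad L=T(X\cap S,x_0)\cup\{v:h'(v)\neq0\}.$$

The following step is the same as in [6, Theorem 3.3].

**Theorem 3.1** *If $(H_N)$ holds and $x_0$ is locally efficient, then $K_L\cap\Omega=\emptyset$.*

**Proof** Suppose $v\in L$ and $F'(v)\in\Omega$. Since $h'(v)=0$, there are points $x_k=x_0+t_kw_k\in X\cap S$ with $t_k\downarrow0$ and $w_k\to v$. Then $(G(x_k)-G(x_0))/t_k\to G'(v)\in\operatorname{Int}(Q)$. For large $k$ this gives $g(x_k)\in V$ and $f(x_k)-f(x_0)\in\operatorname{Int}(C)\subseteq C\setminus\{0\}$, against efficiency. □

## 4 Optimality conditions in the Decision Space: the nondifferentiable case

### 4.1 A least norm lemma

**Lemma 4.1** *Let $H$ be a Fréchet differentiable map from a neighbourhood of $z_0\in\mathbb R^d$ into $\mathbb R^r$, with $H(z_0)=0$ and with Jacobian $J_H$ continuous at $z_0$. If a nonempty convex set $W\subseteq\mathbb R^d$ is disjoint from $T(H^{-1}(0),z_0)$, then there is a unit vector $\alpha$ such that*

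$$\alpha^TJ_H(z_0)w\le0\qquad\forall w\in W.$$

**Proof** Take $z_0=0$ and write $J=J_H(0)$. Each $w$ imposes a closed condition on $\alpha$ in the compact unit sphere, so it is enough to satisfy finitely many of these conditions. Hence $W$ may be assumed to be a polytope.

For small $t>0$ the map $H$ has no zero in $tW$. Otherwise $H(t_kw_k)=0$ with $t_k\downarrow0$ and $w_k\in W$, and a cluster point of $(w_k)$ would be a tangent vector lying in $W$.

Let $w_t$ minimize $\|H(tw)\|^2$ over $W$, and put $\alpha_t=-H(tw_t)/\|H(tw_t)\|$. For every $w\in W$,

$$\alpha_t^TJ_H(tw_t)(w-w_t)\le0,\qquad \alpha_t^T\,\frac{H(tw_t)}{t}<0 .$$

The first inequality comes from differentiating at the minimum along the segment from $w_t$ to $w$. The second holds by the definition of $\alpha_t$.

Since $W$ is bounded, $J_H(tw_t)=J+o(1)$ and $H(tw_t)/t=Jw_t+o(1)$ as $t\downarrow0$. When the two inequalities are added, $Jw_t$ cancels and leaves $\alpha_t^TJw\le o(1)$. Any cluster point of $\alpha_t$ as $t\downarrow0$ is the required vector. □

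### 4.2 Characterization of the multipliers

Let $U\subseteq\mathbb R^n$ be a cone. The condition to be characterized is the following.

**$(C_N)$** There is a *multiplier*, that is, a nonzero $\alpha=(\alpha_G,\alpha_h)\in Q^+\times\mathbb R^p$ with

$$\alpha^TF'(v)\le0\qquad\forall v\in\operatorname{Cl}(U)\setminus\{0\}.$$

Let $K=\operatorname{Co}(K_U\cup\{0\})=\operatorname{Co}(K_U)\cup\{0\}$, and let $\pi$ be the projection of $\mathbb R^r$ onto its last $p$ coordinates. Consider the implication

$$\pi(K)=\mathbb R^p\quad\Longrightarrow\quad K\cap\Omega=\emptyset. \tag{4.1}$$

In the notation of [6], its premise reads "$p=0$ or $\operatorname{Co}(Im_{\partial h}(U))=\mathbb R^p$". Its conclusion is equivalent to $\operatorname{Co}(K_U)\cap\Omega=\emptyset$, because $0\notin\Omega$.

**Definition 4.1** [6] The cone $U$ is *$U$-regular* if $K_L\cap\Omega=\emptyset$ implies (4.1).

**Theorem 4.1 (Main theorem)** *Suppose $(H_N)$ holds and let $U\subseteq\mathbb R^n$ be any cone.*

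*i) $(C_N)$ holds if and only if (4.1) holds. If $\pi(K)=\mathbb R^p$, every multiplier has $\alpha_G\neq0$.*

*ii) $U$ is $U$-regular if and only if $K_L\cap\Omega=\emptyset$ implies $(C_N)$. If $x_0$ is locally efficient, then $U$ is $U$-regular if and only if $(C_N)$ holds.*

**Proof** *i)* The convex cone $M=K-(Q\times\{0\})$ is generated by $K_U$ and $-(Q\times\{0\})$. Since $F'$ is continuous,

$$\text{the multipliers are the vectors }\alpha\ne0\text{ with }\alpha^Ty\le0\text{ for all }y\in M. \tag{4.2}$$

$\Rightarrow$) Let $\alpha$ be a multiplier and $\pi(K)=\mathbb R^p$. If $\alpha_G=0$, then $\alpha_h$ is nonpositive on all of $\mathbb R^p$, so $\alpha=0$. Thus $\alpha_G\in Q^+\setminus\{0\}$. Then $\alpha$ is positive on $\Omega$ and nonpositive on $K$, so these sets are disjoint.

$\Leftarrow$) If $M=\mathbb R^r$, then $\pi(K)=\pi(M)=\mathbb R^p$ and $K$ meets $\Omega+(Q\times\{0\})=\Omega$, against (4.1). So there is a point $z\notin M$. Lemma 4.1, with $H$ the identity, $z_0=0$ and $W=M-z$, gives a unit vector $\alpha$ with $\alpha^Ty\le\alpha^Tz$ on $M$. A linear form bounded above on a cone is nonpositive on it, so $\alpha$ is a multiplier.

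*ii)* Substitute *i)* into Definition 4.1 and apply Theorem 3.1. □

Part *i)* is [6, Theorem 4.1] and part *ii)* is [6, Theorem 4.2]. Together they contain the multiplier rule [6, Theorem 4.3].

**Remark 4.1** Sets like $M$ are familiar from Robinson's regularity condition [16], and [6] uses $K_U-(Q\times\{0\})$ to state sufficient conditions for $U$-regularity. Those conditions [6, Theorem 4.4] can be checked directly. If $K_L$ misses $\Omega$, so does $K_L-(Q\times\{0\})$. Hence $U$ is $U$-regular whenever the latter set contains $\operatorname{Co}(K_U)$. This is the case if $U\subseteq L$ and $K_U-(Q\times\{0\})$ is convex.

## 5 Optimality conditions in the differentiable case

Suppose $(H_N)$ holds with $F'$ linear. In finite dimensions this means that $F$ is Fréchet differentiable at $x_0$. Write $J_F,J_G,J_h$ for the Jacobians at $x_0$, and put $\hat U=\operatorname{Co}(U\cup\{0\})$. Then $K=J_F\hat U$, and every multiplier satisfies the *maximum principle*

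$$\alpha^TJ_Fv\le0\qquad\forall v\in\operatorname{Cl}(\operatorname{Co}(U)). \tag{5.1}$$

So Theorem 4.1 already contains [6, Theorem 5.2], with $(H_N)$ in force (see Example 5.1). It remains to obtain the $U$-regularity conditions for which [6, Theorem 5.5] uses Lyusternik's theorem.

**$(H_F)$ Fréchet differentiability.** The functions $f$ and $g$ are Fréchet differentiable at $x_0$. The function $h$ is Fréchet differentiable near $x_0$, and its Jacobian is continuous at $x_0$.

**Theorem 5.1** *Suppose $(H_F)$ holds and let $U\subseteq\mathbb R^n$ be a cone such that*

$$J_h\hat U=\mathbb R^p\quad\Longrightarrow\quad \hat U\cap T(S,x_0)\subseteq T(X\cap S,x_0). \tag{5.2}$$

*Then $U$ is $U$-regular. Hence, if $x_0$ is locally efficient, (5.1) holds for some nonzero $\alpha\in Q^+\times\mathbb R^p$, and $\alpha_G\ne0$ when $J_h\hat U=\mathbb R^p$.*

**Proof** Assume $K_L\cap\Omega=\emptyset$ and $J_h\hat U=\mathbb R^p$, since otherwise $U$ is $U$-regular by definition. By Theorem 4.1 it suffices to find a multiplier. Take

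$$H(x,q)=\big(J_G(x-x_0)-q,\ h(x)\big),\qquad z_0=(x_0,0),\qquad W=\hat U\times\operatorname{Int}(Q).$$

The derivative of $H$ at $z_0$ is $(v,q)\mapsto J_Fv-(q,0)$.

Suppose $(v,q)\in W$ is tangent to $H^{-1}(0)$ at $z_0$. Then $v\in T(S,x_0)$, so $v\in L$ by (5.2). Also, the derivative of $H$ vanishes on tangent vectors, so $J_Fv=(q,0)\in\Omega$, and in particular $v\neq0$. This contradicts $K_L\cap\Omega=\emptyset$.

Lemma 4.1 therefore gives a unit vector $\alpha$ with $\alpha^T(J_Fv-(q,0))\le0$ on $W$, hence on $\hat U\times Q$ by continuity. By (4.2), $\alpha$ is a multiplier. □

Condition (5.2) is the most general of the five conditions in [6, Theorem 5.5]. The other four follow from the next corollary. There $I(X,x_0)$ is the *cone of interior directions*, the set of $v$ such that $x_0+tw\in X$ for all small $t>0$ and all $w$ near $v$.

**Corollary 5.1** *Under $(H_F)$, Theorem 5.1 applies in each of these cases:*

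*i) $U$ is convex and $U\cap T(S,x_0)\subseteq T(X\cap S,x_0)$;*

*ii) $U=I(X,x_0)$ and this cone is convex;*

*iii) $U=I(X,x_0)$ and $X\cap B$ is convex for some open ball $B$ around $x_0$.*

*If $X$ is convex with nonempty interior and $x_0$ is locally efficient, the multiplier given by iii) satisfies $\alpha^TJ_Fv\le0$ on $X-x_0$, and hence on $T(X,x_0)$.*

**Proof** In case *i)*, $\hat U=U\cup\{0\}$, so (5.2) holds.

Case *ii)* reduces to *i)*: if $x_0+t_kw_k\in S$ with $t_k\downarrow0$ and $w_k\to v\in I(X,x_0)$, these points eventually lie in $X$.

Case *iii)* reduces to *ii)*. Let $v_1,v_2\in I(X,x_0)$ and $\theta\in[0,1]$. The point $x_0+t(\theta v_1+(1-\theta)v_2+u)$ is a convex combination of the points $x_0+t(v_i+u)$, which lie in $X\cap B$ for small $t>0$ and small $u$.

Finally, for a convex $X$ with nonempty interior, $\operatorname{Int}(X)-x_0\subseteq I(X,x_0)$ and $X\subseteq\operatorname{Cl}(\operatorname{Int}(X))$. □

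Section 5 of [6] lists only Gâteaux differentiability of $f$ and $g$, but its definition of $U$-regularity presupposes $(H_N)$. Both assumptions have been kept here, because the maximum principle is false without $(H_N)$.

**Example 5.1** Let $X=U=\mathbb R^2$, $x_0=0$, $C=V=\mathbb R_+$, $g(x)=x_1$ and $h(x)=x_2-x_1^2$. Put $f=0$ on the parabola $S$ and $f(x)=x_1$ elsewhere.

A line through the origin meets $S$ in at most one other point, so $f$ is Gâteaux differentiable at $0$ with gradient $(1,0)$. The origin is efficient, since $f$ vanishes on the feasible set. The set $X$ is convex and open, and $U=I(X,x_0)$.

Nevertheless (5.1) reads $(\alpha_f+\alpha_g)v_1+\alpha_hv_2\le0$ for all $v$, with $\alpha_f,\alpha_g\ge0$. This forces $\alpha=0$.

The proof can now be compared with the earlier ones.

- **The main theorem in [6].** The only earlier proof known to me uses two preliminary lemmas, two facts on polar cones, and the support and separation theorems. It treats $p=0$, $\pi(K)\neq\mathbb R^p$ and $\pi(K)=\mathbb R^p$ separately. Here these cases merge into the single question of whether $M=\mathbb R^r$. This part remains a separation argument, but the separation is proved rather than quoted.

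- **The maximum principle in [6].** The larger saving is here. The usual route first produces points with $h=0$ by Lyusternik's theorem and then separates. Lemma 4.1 reads the multiplier off the absence of such points, so no equation has to be solved and $T(S,x_0)$ is never computed. The statement of the lemma follows from those two classical theorems and is akin to the method of tents [3]. What is offered here is its direct proof and its use for both results.

- **Penalty proofs.** The arguments of [5, 8, 14] are the closest in their tools; see also [9]. They differentiate a penalized scalar objective at points near $x_0$, and so assume continuously differentiable data. Cone constraints are handled in [8, 9] through properties of the projection onto a cone. Theorem 5.1 needs no penalty term and no projection. It differentiates $f$ and $g$ only at $x_0$, and $X$ need not be closed.

- **Fixed point proofs.** For scalar problems on an open set, [2, 10] require $h$ only to be continuous near $x_0$ and differentiable at $x_0$, at the price of Brouwer's theorem. That refinement is not part of [6] and is not claimed here.
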